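\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Polar Codes on a Square Array for Broadcast Channels with Receiver Message Side Information and Noncausal State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the polar coding theorem of Sima and Chen for two-receiver broadcast channels in which the encoder knows the state noncausally and each receiver knows the private message of the other. For finite alphabets, binary auxiliary variables and the three strict information inequalities assumed in that theorem, the whole of its rate region is achieved. At total length $N$, the complexity is $O(N\log N)$ and the error probability is $O(2^{-N^\beta})$ for every $0<\beta<\frac12$. The polar blocks are arranged in a square array, and each block carries the XOR of two strings that describe its left and lower neighbors. One receiver decodes by columns and the other by rows. No two polarization sets are ever intersected, so the proof needs no index alignment, no rate splitting and no case analysis. The only coding result quoted without proof is source polarization, with its successive cancellation recursion.
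\end{abstract}

\section{Introduction}

The polar codes of Ar\i kan \cite{arikan} achieve the symmetric capacity of binary-input channels with complexity $O(n\log n)$ and error probability $O(2^{-n^\beta})$ for $\beta<\frac12$ \cite{arikantelatar}. Polarization also yields codes for lossless and lossy compression \cite{source,korada}, asymmetric channels \cite{honda} and broadcast channels \cite{goela}. With several terminals, the positions that suit one terminal need not suit another. The usual remedy is the chaining of Hassani and Urbanke \cite{hassani}, which repeats the misaligned bits in a neighboring block. It was applied to Marton's region in \cite{marton}, and to the Gelfand-Pinsker problem \cite{gp} in \cite{engad}.

We consider broadcast channels with receiver message side information (BCSI) and with a state known noncausally at the encoder, a model studied by Oechtering and Skoglund \cite{oechtering}. Sima and Chen \cite[Theorem 2]{sima} gave a rate region for it, with a common message and two auxiliary variables, together with a polar coding scheme. Their scheme splits a private message twice and sorts the indices by intersections of polarization sets. It runs three chains in the first coding layer and a fourth in the second, and it distinguishes two cases according to whether the chains overlap. We know of no other proof of their theorem.

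In this paper we prove that theorem, under the same hypotheses, from one encoding rule. Each block has a \emph{description} $d_j$ for receiver $j$. It lists the message bits that this receiver wants and the syndromes that it needs in order to decode the block. The blocks are indexed by pairs $(a,b)$, and block $(a,b)$ carries
\[
d_1(a-1,b)\oplus d_2(a,b-1).
\]
Both terms come from earlier blocks, so the encoder can compute them. A receiver that has decoded column $a$ can cancel the second term, and a receiver that has decoded row $b$ can cancel the first. This cancellation accounts at once for the message side information and for the mismatch between the polarization sets. Only the sizes of those sets matter.

The ingredients have precedents. Sending the syndrome of a shaped block inside a later block is the method of B\"ocherer and Mathar \cite{bocherer}, as developed in \cite{asymmetric}. Related constructions from compression and shaping appear in \cite{choubloch,lego}. Closest to our rule is the source code of Ye and Barg \cite{yebarg}, who XOR the syndromes of adjacent blocks for two decoders that run in opposite directions. Our array applies their XOR along each antidiagonal and embeds the result in the next one. Chou \cite{chou} used source coding with compound side information in multi-block codes for compound and wiretap channels. Opposite chains combined by XOR also occur in \cite{sima}, from which we take the idea of terminating with a code for causal state. Our contribution is the array arrangement, together with descriptions that absorb the messages and the second coding layer.

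Section II fixes the model and derives two standard single-block estimates. Section III states and proves the theorem, and Section IV concludes.

\section{Models and Notations}

\subsection{Channel Model}

The channel $P_{Y_1,Y_2|X,S}$ is memoryless and has finite alphabets. The states are i.i.d.\ with law $P_S$. The messages $M_0,M_1,M_2$ are uniform bit strings, independent of each other and of the states. In a code of length $N$, the encoder maps $(M_0,M_1,M_2,S^{1:N})$ to $X^{1:N}$. Receiver $1$ estimates $(M_0,M_1)$ from $(Y_1^{1:N},M_2)$, and receiver $2$ estimates $(M_0,M_2)$ from $(Y_2^{1:N},M_1)$. The rate of a message is its length divided by $N$, and $P_e$ is the probability that either estimate is wrong.

As in \cite{marton,sima}, a polar code may consist of several linked polar blocks. We write $n$ for the length of one block, always a power of two, and $N$ for the total length. Complexity counts arithmetic operations and comparisons on real numbers, as is usual for successive cancellation. Bold letters denote vectors of length $n$, and $[n]=\{1,\ldots,n\}$. The restriction of $\mathbf u$ to a set $\mathcal A\subseteq[n]$ is $\mathbf u^{\mathcal A}$. Distance between laws means total variation distance.

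\subsection{Polarization}

Let $G_n=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)^{\otimes\log_2 n}$ over $\mathbb F_2$. This matrix is its own inverse, and multiplication by it costs $O(n\log n)$. Fix $0<\gamma<\frac12$ and put
\[
\delta=2^{-n^\gamma},\qquad \varepsilon=n\sqrt\delta .
\]
Let $(\mathbf V,\mathbf T)$ consist of $n$ i.i.d.\ copies of a pair $(V,T)$, where $V$ is binary and $T$ has a finite alphabet. With $\mathbf U=\mathbf VG_n$, define
\begin{gather*}
p_i=\Pr(U^i=1\mid U^{1:i-1},\mathbf T),\qquad Z_i=2\,\mathbb E\sqrt{p_i(1-p_i)},\\
\mathcal H_{V|T}=\{i\in[n]:Z_i\ge1-\delta\},\qquad
\mathcal L_{V|T}=\{i\in[n]:Z_i\le\delta\}.
\end{gather*}
We also regard $p_i$ as a function of $(u^{1:i-1},\mathbf t)$. Its values at arguments of probability zero may be chosen arbitrarily. The following is the source polarization theorem of \cite{arikantelatar,source,honda}; see also \cite[Sec.~III-A]{marton}.

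\begin{proposition}\label{prop:polar}
Both $|\mathcal H_{V|T}|$ and $|\mathcal L_{V|T}^c|$ equal $nH(V|T)+o(n)$. Given $\mathbf t$, the values $p_1,\ldots,p_n$ can be computed successively in $O(n\log n)$ operations in total, each $u^i$ being supplied after $p_i$ has been computed.
\end{proposition}

We use two operations, each of complexity $O(n\log n)$.

\emph{Syndrome decoding.} The syndrome of $\mathbf v$ is $\sigma_{V|T}(\mathbf v)=(\mathbf vG_n)^{\mathcal L^c_{V|T}}$. Given the syndrome and $\mathbf t$, the decoder goes through $i=1,\ldots,n$. It copies $u^i$ from the syndrome if $i\notin\mathcal L_{V|T}$, and otherwise sets $u^i=1$ exactly when $p_i>\frac12$. It returns $\mathbf uG_n$.

\emph{Embedding.} Given $\mathbf t$ and a string $w$ of $|\mathcal H_{V|T}|$ bits, set $\mathbf u^{\mathcal H_{V|T}}=w$. At the other positions, in increasing order, set $u^i=1$ exactly when $\theta_i<p_i$. Here the \emph{thresholds} $\theta_i$ are fresh independent uniform variables on $[0,1]$. The output is $\phi_{V|T}(w,\mathbf t)=\mathbf uG_n$. The string $w$ can be read from the output alone, by applying $G_n$.

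The estimates below are standard \cite{source,korada,honda}. We prove them for completeness.

\begin{lemma}\label{lem:block}
(a) Given $\sigma_{V|T}(\mathbf V)$ and $\mathbf T$, syndrome decoding returns $\mathbf V$ with probability at least $1-\varepsilon$.

(b) If $W$ is uniform and independent of $\mathbf T$, the law of $(\phi_{V|T}(W,\mathbf T),\mathbf T)$ is within $\varepsilon$ of the law of $(\mathbf V,\mathbf T)$.
\end{lemma}

\begin{IEEEproof}
(a) The first wrong decision is made with a correct past. It therefore occurs at a given $i\in\mathcal L_{V|T}$ with probability at most $\mathbb E\min(p_i,1-p_i)\le Z_i\le\delta$. Summing over $i$ gives at most $n\delta\le\varepsilon$.

(b) Generate two vectors from the same $\mathbf T$ and $\theta_1,\ldots,\theta_n$. The first run uses the test $\theta_i<p_i$ at every position, and so produces the law of $(\mathbf U,\mathbf T)$. The second uses the test $\theta_i<\frac12$ on $\mathcal H_{V|T}$ instead, and so embeds a uniform string. The runs can first differ only at some $i\in\mathcal H_{V|T}$, and only if $\theta_i$ lies between $\frac12$ and the value $p_i$ of the first run. That event has probability
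\[
\mathbb E\,|p_i-\tfrac12|=\tfrac12\,\mathbb E\sqrt{1-4p_i(1-p_i)}\le\tfrac12\sqrt{1-Z_i^2}\le\sqrt\delta ,
\]
by concavity of $x\mapsto\sqrt{1-x^2}$. Sum over $i$.
\end{IEEEproof}

\section{Polar Codes for BCSI with Common Message and with Noncausal State}

Let $V_1,V_2$ be binary variables with any conditional law $P_{V_1,V_2|S}$. Let $X=f(V_1,V_2,S)$ for some function $f$, and let $Y_1,Y_2$ be the channel outputs, so that $(V_1,V_2)\to(X,S)\to(Y_1,Y_2)$ is a Markov chain.

\begin{theorem}[{\cite[Theorem 2]{sima}}]\label{thm:main}
Suppose that
\begin{equation}\label{eq:hyp}
I(V_2;Y_1|V_1)>I(V_2;S|V_1),\qquad I(V_1;Y_j)>I(V_1;S)\quad(j=1,2),
\end{equation}
and let $R_0,R_1,R_2\ge0$ satisfy
\begin{equation}\label{eq:region}
\begin{split}
R_0+R_1&\le C_1:=I(V_1,V_2;Y_1)-I(V_1,V_2;S),\\
R_0+R_2&\le C_2:=I(V_1;Y_2)-I(V_1;S).
\end{split}
\end{equation}
Then there is a sequence of deterministic polar codes, of lengths $N\to\infty$, whose rates tend to $(R_0,R_1,R_2)$. Their encoding and decoding complexity is $O(N\log N)$, and $P_e=O(2^{-N^\beta})$ for every $0<\beta<\frac12$.
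\end{theorem}

\begin{remark}
The input alphabet is binary in \cite{sima}; here it may be any finite set. The bounds in \cite{sima} are written in terms of $n$, for a fixed number of blocks that is afterwards taken large. The proof below gives that form as well.
\end{remark}

We first construct a low-rate code to close the transmission, then give the protocol and its analysis. The construction uses \emph{dithers}, which are fresh independent uniform bit strings known to all terminals. Dithers and thresholds are fixed at the end.

\subsection{Polar Codes for the Closing Phase}

The first half of the next proof is the argument of \cite[Lemma 1]{sima}, which uses Shannon's strategies for causal state \cite{shannon}.

\begin{lemma}\label{lem:close}
Suppose that $I(V_1;Y_j)>I(V_1;S)$. There is a constant $\rho>0$ such that, for all large $n$, any string of at most $\rho n$ bits can be sent to receiver $j$ in $n$ channel uses. The complexity is $O(n\log n)$, and the error probability, averaged over a dither, is at most $\varepsilon$.
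\end{lemma}

\begin{IEEEproof}
There are a state $s^*$ with $P_S(s^*)>0$ and inputs $x_0,x_1$ such that
\[
\Delta:=P_{Y_j|X,S}(\cdot|x_1,s^*)-P_{Y_j|X,S}(\cdot|x_0,s^*)\ne0 .
\]
Otherwise $V_1\to S\to Y_j$ would be a Markov chain, and data processing would contradict the hypothesis. Send a bit $B$ by using input $x_B$ in state $s^*$ and input $x_0$ in every other state. The output laws for $B=1$ and $B=0$ differ by $P_S(s^*)\Delta$. Hence $\rho:=\frac12I(B;Y_j)>0$ for $B$ uniform and independent of $S$.

By Proposition~\ref{prop:polar}, $|\mathcal L_{B|Y_j}|\ge\rho n$ for large $n$. Write the string into the first positions of $\mathcal L_{B|Y_j}$ in an otherwise zero vector $\mathbf u$, and send the bits $\mathbf B=(\mathbf u\oplus\mathbf z)G_n$, where $\mathbf z$ is a dither. Then $\mathbf B$ is uniform and independent of the states. Its syndrome is a part of $\mathbf z$, which the receiver knows. By Lemma~\ref{lem:block}(a), the receiver recovers $\mathbf B$, and hence $\mathbf u$, with probability at least $1-\varepsilon$.
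\end{IEEEproof}

\subsection{Polar Coding Protocol}

Let $h_1=|\mathcal H_{V_1|S}|$, $h_2=|\mathcal H_{V_2|V_1,S}|$ and $h=h_1+h_2$. In a string of $h$ bits, call the first $h_1$ bits the \emph{front} and the last $h_2$ bits the \emph{back}. Let $\ell_1,\ell_2,\ell_3$ be the lengths of the syndromes
\[
\sigma_1=\sigma_{V_1|Y_1},\qquad \sigma_2=\sigma_{V_1|Y_2},\qquad \sigma_3=\sigma_{V_2|V_1,Y_1}.
\]
Proposition~\ref{prop:polar} and the chain rule give
\begin{align*}
h-\ell_1-\ell_3&=nC_1+o(n),\\
h_1-\ell_2&=nC_2+o(n),\\
h_2-\ell_3&=n\big[I(V_2;Y_1|V_1)-I(V_2;S|V_1)\big]+o(n).
\end{align*}
All three coefficients of $n$ are positive by \eqref{eq:hyp}. Put $r_j=\lfloor(1-\eta_n)nR_j\rfloor$ for $j=0,1,2$, where $\eta_n\downarrow0$ slowly enough. Then \eqref{eq:region} gives, for large $n$,
\begin{equation}\label{eq:fit}
r_0+r_1+\ell_1+\ell_3\le h,\qquad r_0+r_2+\ell_2\le h_1,\qquad \ell_3\le h_2 .
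\end{equation}

The code has $k^2$ main blocks, indexed by a column $a\in[k]$ and a row $b\in[k]$. Each is assigned its own pieces $m_0,m_1,m_2$ of the three messages, of $r_0,r_1,r_2$ bits. For each block the encoder will produce two words $\mathbf v_1,\mathbf v_2$. The \emph{descriptions} of the block are the $h$-bit strings
\begin{equation}\label{eq:desc}
\begin{split}
d_1(a,b)&=\big(0\cdots0,\ m_0,\ m_1,\ \sigma_1(\mathbf v_1),\ \sigma_3(\mathbf v_2)\big),\\
d_2(a,b)&=\big(m_0,\ m_2,\ \sigma_2(\mathbf v_1),\ 0\cdots0\big).
\end{split}
\end{equation}
We set $d_j(a,b)=0$ if $a=0$ or $b=0$. By \eqref{eq:fit} the entries fit, and
\begin{itemize}
\item[(i)] the back of $d_2(a,b)$ is zero;
\item[(ii)] $d_2(a,b)$ and the front of $d_1(a,b)$ are determined by $m_0,m_1,m_2,\mathbf v_1$, because $\sigma_3(\mathbf v_2)$ lies in the back.
\end{itemize}

\emph{Encoding.} Go through the blocks in lexicographic order. In block $(a,b)$, with state sequence $\mathbf s$ and an $h$-bit dither $z(a,b)$, compute
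\begin{equation}\label{eq:rule}
w(a,b)=d_1(a-1,b)\oplus d_2(a,b-1)\oplus z(a,b)
\end{equation}
and
\[
\mathbf v_1=\phi_{V_1|S}\big(\text{front of }w(a,b),\ \mathbf s\big),\qquad
\mathbf v_2=\phi_{V_2|V_1,S}\big(\text{back of }w(a,b),\ (\mathbf v_1,\mathbf s)\big).
\]
Transmit $x^i=f(v_1^i,v_2^i,s^i)$ for $i\in[n]$, and form the descriptions \eqref{eq:desc}.

After the main blocks, use Lemma~\ref{lem:close} to send $d_1(k,1),\ldots,d_1(k,k)$ to receiver $1$, and then $d_2(1,k),\ldots,d_2(k,k)$ to receiver $2$. Since $h\le2n$, this closing phase takes $t=O(k)$ blocks, uniformly in large $n$.

\emph{Decoding at receiver $1$.} Go through the columns $a=k,\ldots,1$. On reaching column $a$, the receiver holds $d_1(a,b)$ for all $b$; the closing phase supplies these for $a=k$. In every block of the column, it reads $m_0,m_1$ and the two syndromes from $d_1$. It decodes $\mathbf v_1$ with side information $\mathbf y_1$, and then $\mathbf v_2$ with side information $(\mathbf v_1,\mathbf y_1)$. From these words it reads $w$. It knows $m_2$, so by (ii) it can also compute $d_2$. When the column is finished, \eqref{eq:rule} yields
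\[
d_1(a-1,b)=w(a,b)\oplus z(a,b)\oplus d_2(a,b-1)\qquad\text{for all }b .
\]

\emph{Decoding at receiver $2$.} Go through the rows $b=k,\ldots,1$. On reaching row $b$, the receiver holds $d_2(a,b)$ for all $a$; the closing phase supplies these for $b=k$. In every block of the row, it reads $m_0,m_2$ and the syndrome from $d_2$, and decodes $\mathbf v_1$ with side information $\mathbf y_2$. From $\mathbf v_1$ it reads the front of $w$. It knows $m_1$, so by (ii) it can also compute the front of $d_1$. When the row is finished, \eqref{eq:rule} yields the front of
\[
d_2(a,b-1)=w(a,b)\oplus z(a,b)\oplus d_1(a-1,b)\qquad\text{for all }a .
\]
The back is zero by (i).

\subsection{Error Probability, Rates and Complexity}

Call a main block \emph{bad} if one of its three syndrome decoders fails when given the true syndrome and the true side information. This event depends only on the block's $(\mathbf v_1,\mathbf v_2,\mathbf y_1,\mathbf y_2)$. If no block is bad and the closing phase succeeds, induction over the columns and over the rows shows that both receivers decode correctly.

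Fix a main block. Its dither makes $w$ uniform and independent of its states and thresholds. By Lemma~\ref{lem:block}(b), the law of $(\mathbf s,\mathbf v_1)$ is within $\varepsilon$ of the i.i.d.\ law $P_{S,V_1}^{\otimes n}$. The back of $w$ is uniform and independent of $(\mathbf s,\mathbf v_1)$. So the second embedding applies a fixed random map to this pair, and by Lemma~\ref{lem:block}(b) that map takes $P_{S,V_1}^{\otimes n}$ to within $\varepsilon$ of $P_{S,V_1,V_2}^{\otimes n}$.

Applying the same random map to two laws does not increase their distance. By the triangle inequality, the law of $(\mathbf s,\mathbf v_1,\mathbf v_2)$ is therefore within $2\varepsilon$ of the i.i.d.\ law, and this stays true when the channel outputs are appended. Under the i.i.d.\ law the block is bad with probability at most $3\varepsilon$, by Lemma~\ref{lem:block}(a). Under the actual law it is thus bad with probability at most $5\varepsilon$.

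The strings sent in the closing phase are independent of the states and dithers of that phase, so Lemma~\ref{lem:close} applies conditionally on them. The union bound gives
\begin{equation}\label{eq:error}
P_e\le(5k^2+t)\,\varepsilon=O\big(k^2n\,2^{-n^\gamma/2}\big).
\end{equation}
This is an average over the dithers and thresholds, which are independent of the messages, the states and the channel noise. Some value of them therefore satisfies \eqref{eq:error}. Fixing it gives a deterministic code.

The code has length $N=(k^2+t)n$ and rates
\[
\frac{k^2r_j}{N}=\frac{R_j+o(1)}{1+O(1/k)},\qquad j=0,1,2 .
\]
Each terminal performs a bounded number of transforms, embeddings and syndrome decodings per block. The complexity is thus $O(N\log n)$, with a constant that does not depend on $\gamma$.

Given $\beta<\frac12$, choose $\gamma\in(\beta,\frac12)$. For fixed $k$ we obtain complexity $O(n\log n)$, error probability $O(2^{-n^\beta})$ and a limiting rate loss $O(1/k)$, which is the form used in \cite{sima}. For $k=\log_2n$ the rates tend to $(R_0,R_1,R_2)$. In that case $N=O(n\log^2n)$, so $N^\beta=o(n^\gamma)$, and \eqref{eq:error} gives $P_e\le2^{-N^\beta}$ for large $n$. To obtain one sequence for all $\beta$, let $\beta_q\uparrow\frac12$ and take a sufficiently long code for each $\beta_q$. This proves Theorem~\ref{thm:main}. \hfill$\blacksquare$

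\begin{remark}
The first inequality of \eqref{eq:hyp} was used only to obtain $\ell_3\le h_2$ and $C_1>0$. If $V_2$ is constant, then $\ell_3=h_2=0$, and $C_1>0$ follows from the other inequalities. So the proof also covers the region $R_0+R_j\le I(V_1;Y_j)-I(V_1;S)$, $j=1,2$, when $V_1$ is binary and both bounds are positive.
\end{remark}

\begin{remark}
Two points that need further argument in the scheme of \cite{sima} do not arise here. First, a block there carries state-dependent bits from both the preceding and the following block, so an order in which the encoder can compute them has to be found. Rule \eqref{eq:rule} refers to earlier blocks only. Second, the rate split there requires $R_0\le I(V_1;Y_1)-I(V_1;S)$, which \eqref{eq:region} does not imply. In \eqref{eq:desc}, any excess simply extends into the back of $d_1$.
\end{remark}

\section{Conclusion}

We have derived the polar coding theorem of Sima and Chen, with its binary auxiliary variables and hypotheses \eqref{eq:hyp}, from source polarization and the rule \eqref{eq:rule}. The square array gives the encoder and each of the two receivers an order in which everything they need is already available. The alignment of polarization sets is then replaced by the three length inequalities \eqref{eq:fit}, and the error analysis is a union bound over single blocks.

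\end{document}
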